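\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Optimal bailouts without extra initial capital: the mean-field limit on quasi-random networks and when it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central agent injects cash, at a bounded rate, into $N$ banks whose defaults are instantly contagious. Cuchiero, Reisinger and Rigger proved that, on the complete network, the value of the penalised problem converges to that of a drift controlled supercooled Stefan problem if every bank receives extra initial capital $N^{-\kappa}$, $0<\kappa<1/2$. They conjectured that this capital is unnecessary. We settle the conjecture for every initial law. It holds unless the fully subsidised system jumps exactly at the time horizon and the penalty on defaults exceeds a threshold that we identify. In that case, which does occur, extra capital $\eps_N\to0$ restores convergence if and only if $\sqrt N\eps_N\to+\infty$. The positive result extends to all quasi-random exposure networks, including random networks whose degree diverges arbitrarily slowly. On these networks we also prove convergence under a limit on defaults that must hold with a prescribed probability, for every limit above the fully subsidised loss, and we show that the limiting problem can have a duality gap. With Brownian common noise and a bounded initial density that is subcritical near zero, the penalised values, in weak formulation, converge at every horizon.
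\end{abstract}

\section{Introduction}

This paper asks when a mean-field model gives the right price for containing defaults in a large banking system. We begin with the dynamics and the central agent's problems, and then describe earlier work and our results.

\subsection{Interbank lending on a network}

Fix $\alpha,b,T>0$ and a probability measure $\nu$ on $[0,\infty)$. The equity of bank $i\in\{1,\dots,N\}$ is
\begin{equation}\label{eq:N}
X^i_t=\xi^i+\eps_N+B^i_t+\int_0^t\beta^i_s\,ds-\alpha\sum_{j=1}^NA^N_{ij}\one_{\{\tau^j\le t\}},
\qquad \tau^i=\inf\{t\ge0:X^i_t\le0\}.
\end{equation}
The $\xi^i$ are i.i.d.\ with law $\nu$, the $B^i$ are independent Brownian motions, and $\beta^i_t\in[0,b]$ is the rate at which bank $i$ is subsidised. The entry $A^N_{ij}\ge0$ is the exposure of $i$ to $j$. The number $\eps_N\in\R$ is a perturbation of the initial capital, and $\eps_N=0$ is the case of main interest. Among the solutions of \eqref{eq:N} we always take the minimal one, which has the fewest defaults.

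The \emph{complete network} is $A^N_{ij}=1/N$. For a general matrix put $A(i,S)=\sum_{j\in S}A_{ij}$ and
\[
\rho(A)=\max_{S\subset\{1,\dots,N\}}\frac1N\sum_{i=1}^N\Big|A(i,S)-\frac{|S|}N\Big|.
\]
Up to a factor of two, this is the cut distance \cite{FK} from the complete network. We call $(A^N)$ \emph{quasi-random} if $\rho(A^N)\to0$. Such networks can be very sparse. For example, each bank may lend to $d_N$ randomly chosen banks, where $d_N\to\infty$ at any speed (Remark \ref{rem:graphs}).

The candidate limit is the drift controlled supercooled Stefan problem
\begin{equation}\label{eq:MF}
X_t=\xi+B_t+\int_0^t\beta_s\,ds-\alpha L_t,\qquad L_t=\pp\Big(\inf_{s\le t}X_s\le0\Big).
\end{equation}
Its minimal solution $L(\beta)$ may jump, and a jump represents a systemic event.

\subsection{The central agent's two problems}

Let $L^N_t=N^{-1}\sum_i\one_{\{\tau^i\le t\}}$ be the loss and $K^N=N^{-1}\sum_i\int_0^T\beta^i_t\,dt$ the expenditure per bank. The agent sees the whole system and may randomise. For $\gamma>0$, the \emph{penalised} problems are
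\[
V_N=\inf\E\big[K^N+\gamma L^N_{T-}\big],\qquad
V_\infty=\inf_\beta\Big\{\E\int_0^T\beta_t\,dt+\gamma L_{T-}(\beta)\Big\}.
\]
For a loss limit $\delta$ and a tolerance $p\in(0,1)$, the \emph{constrained} problems are
\begin{align*}
C_N(\delta,p)&=\inf\big\{k:\ \pp(K^N\le k,\ L^N_{T-}\le\delta)\ge1-p\text{ for some control}\big\},\\
C(\delta)&=\inf\Big\{\E\int_0^T\beta_t\,dt:\ L_{T-}(\beta)\le\delta\Big\},
\end{align*}
with $\inf\emptyset=\infty$.

The model on the complete network is due to Cuchiero, Reisinger and Rigger \cite{CRR}. They start from $C(\delta)$ and pass to the penalised problem by assuming that there is no duality gap, while noting that their simulations suggest a gap for some $\delta$. Their main result \cite[Theorem 2.8]{CRR} is that $V_N\to V_\infty$ if $\eps_N=N^{-\kappa}$ with $\kappa\in(0,1/2)$. In \cite[Remark 2.9]{CRR} they conjecture that the perturbation can be dropped.

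The answer depends on the \emph{fully subsidised system}, in which $\beta\equiv b$. Write $\bar L$ for its minimal solution and set
\[
\delta_-=\bar L_{T-},\qquad \delta_+=\bar L_T .
\]
An agent with unused capacity can buy a safety margin against the fluctuations of the finite system, at arbitrarily small cost. An agent who needs the full rate just to postpone a systemic event until $T$ cannot. In the finite system that event then comes too early with a probability that does not vanish.

\subsection{Relation to the literature}

\subsubsection*{Limit theory for controlled systems}

General limit theorems for McKean--Vlasov control are proved in \cite{Lacker} and, with common noise, in \cite{DPT}. Our lower bound follows their compactness method. Absorption without the singular feedback in \eqref{eq:N} is treated in \cite{CJS}. Hambly and Jettkant \cite{HJ} obtain the particle limit with contagion and common noise when banks are killed at a finite intensity. They reach the singular model by a second limit, taken at the mean-field level. For mean-field control under constraints on the law, see \cite{Daudin,GPW}.

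\subsubsection*{Stability and networks}

Minimal solutions, and the use of a shift of the initial condition to dominate sampling errors, come from \cite{CRS}. Stability under a \emph{downward} shift is tied to uniqueness of physical solutions \cite{Baker}, for which we refer to \cite{DNS,Munoz,BH1}. Closest to our Lemma \ref{lem:sat} is the work of Blore and Hambly \cite{BH2}. Without drift or control, they prove Lipschitz stability and particle rates through blow-ups, for bounded densities that are subcritical near zero and under a shape condition at the jumps. Like them, we couple two systems and use optional stopping. We need only a weaker estimate, at one well-chosen time, and prove it for every initial law.

Contagion through hitting times on networks is studied in \cite{NS,GY}, and bailouts in a static model of large networks in \cite{DVV}. These papers do not treat the limit of the dynamic control problem above.

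\subsection{Contributions and findings}

Let $(A^N)$ be quasi-random and $\eps_N\to0$. Only the last of the following results restricts $\nu$.
\begin{itemize}
\item We prove that $V_N\to V_\infty$ unless $\delta_-<\delta_+$ and $\gamma$ exceeds the threshold $\gamma_*$ in \eqref{eq:gamma}. In particular, no perturbation is needed outside an at most countable set of horizons (Theorem \ref{thm:main}(i)).
\item In the remaining case, on the complete network, $V_N\to V_\infty$ if and only if $\sqrt N\eps_N\to+\infty$ (Theorem \ref{thm:main}(ii)). This case occurs for the initial law and rate bound used in the simulations of \cite{CRR}, with $\alpha=3$ and suitable $T$ and $\gamma$. Hence the conjecture is false in general.
\item We show that $C_N(\delta,p)\to C(\delta)$ for all $p\in(0,1)$ and $\delta\notin[\delta_-,\delta_+]$ (Theorem \ref{thm:main}(iii)). The limit cannot in general be recovered from the penalised values: a duality gap occurs for an interval of horizons before each positive jump time of $\bar L$ (Theorem \ref{thm:gap}).
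\item Brownian common noise removes the exceptional case, provided that $\nu$ has a bounded density which is at most some $q<1/\alpha$ near zero. Here the limit problem is taken in weak formulation (Theorem \ref{thm:common}).
\end{itemize}
We do not address rates of convergence of the values.

\section{Convergence to the mean-field problem}

\subsection{The model setup}

Let $C_0$ be the space of continuous paths on $[0,\infty)$ starting at zero, with locally uniform convergence. Let $\mathcal U\subset C_0$ be the compact set of paths $\int_0^\cdot\beta_s\,ds$ with $0\le\beta\le b$. On $\Omega=[0,\infty)\times C_0\times\mathcal U$ we denote the coordinates by $(\xi,B,U)$ and their filtration by $(\mathcal F_t)$. We write $\beta=\dot U$ and
\[
Z=\xi+B+U,\qquad c(P)=E^P[U_T]\quad\text{for }P\in\mathcal P(\Omega).
\]
As in \cite{CRR}, infima over controls also run over the stochastic basis. A mean-field control is thus an element of
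\[
\cR=\{P\in\mathcal P(\Omega):\ \xi\sim\nu\text{ and $B$ is an $(\mathcal F_t)$-Brownian motion under }P\}.
\]
This set is convex, tight and closed, hence compact.

A \emph{barrier} is a nondecreasing right-continuous function $f:[0,\infty)\to\R$. Put $\tau_f=\inf\{t\ge0:Z_t\le f_t\}$. Let $Y_f=Z_{\tau_f}$ if $\tau_f<\infty$, in which case $Y_f\le f_{\tau_f}$, and let $Y_f=\infty$ otherwise. Since $Z$ is continuous, $Y_f\ge f_t$ on $\{\tau_f>t\}$. Therefore
\begin{equation}\label{eq:Y}
\{Y_f<x\}\subset\{\tau_f\le t\}\qquad\text{whenever }x\le f_t.
\end{equation}

\subsection{Minimal solutions and optimal controls}

We define minimal solutions for arbitrary laws, including empirical measures. Part (b) below is a form of the fact that minimal solutions are physical \cite{CRS}. Parts (a) and (c) are variants of \cite[Proposition 1.2]{BH2}.

\begin{lemma}\label{lem:comp}
For $P\in\mathcal P(\Omega)$ and $\eps\in\R$, the equation $\ell_t=P(\tau_{\alpha\ell-\eps}\le t)$, $t\ge0$, has a smallest solution $L(P,\eps)$. Put $f=\alpha L(P,\eps)-\eps$ and let $h$ be a barrier.
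\begin{itemize}
\item[(a)] If $\alpha P(\tau_h\le t)-\eps\le h_t$ for all $t<u$, where $u\le\infty$, then $f_t\le h_t$ and $L_t(P,\eps)\le P(\tau_h\le t)$ for all $t<u$.
\item[(b)] If $x\le f_t$ for some $t$, then $\alpha P(Y_f<x)\ge x+\eps$.
\item[(c)] If $\alpha P(Y_h<x)>x+\eps$ for all $x\le h_T$, then $f\ge h$ on $[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
The barriers with values in $[0,1]$ are closed under pointwise infima and form a complete lattice. The map $\Gamma[\ell]_t=P(\tau_{\alpha\ell-\eps}\le t)$ is monotone on it. By Tarski's theorem it has a least fixed point, which lies below every $\ell$ with $\Gamma[\ell]\le\ell$. For (a), take $\ell_t=P(\tau_h\le t)$ for $t<u$ and $\ell_t=1$ for $t\ge u$.

For (b), it suffices to prove $\alpha P(Y_f\le x)\ge x+\eps$ when $x<f_t$. Let $s=\inf\{u:f_u>x\}$ and take $h=f\wedge x$, which equals $f$ before $s$ and $x$ from $s$ on. Then $\{\tau_h\le s\}\subset\{Y_f\le x\}$. If the inequality failed, right-continuity would give the hypothesis of (a) for some $u>s$. Hence $f\le x$ on $[0,u)$, contrary to the definition of $s$.

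For (c), suppose that the conclusion fails. Let $t=\inf\{s:f_s<h_s\}\le T$ and $x=f_t\le h_t$. On $\{Y_h<x\}$, by \eqref{eq:Y}, either $\tau_h<t$, or $\tau_h=t$ and $Z_t<f_t$. In both cases $\tau_f\le t$. Thus $x+\eps=\alpha P(\tau_f\le t)>x+\eps$, a contradiction.
\end{proof}

By (a), the minimal loss decreases when $\eps$ or the paths $Z$ are increased. For $P\in\cR$, the function $L(P,0)$ is the minimal solution of \eqref{eq:MF}.

\begin{lemma}\label{lem:lsc}
If $P_n\to P$ in $\mathcal P(\Omega)$ with $P\in\cR$, $\eps_n\to\eps$ and $t_n\to t>0$, then
\[
\liminf_nL_{t_n-}(P_n,\eps_n)\ge L_{t-}(P,\eps).
\]
\end{lemma}
\begin{proof} See Section \ref{app:lsc}.\end{proof}

Since $\cR$ is compact and $c$ is continuous, $C$ is lower semicontinuous, and the infimum defining $C(\delta)$ is attained when it is finite. Moreover, $C$ is nonincreasing, is finite exactly on $[\delta_-,\infty)$ and vanishes on $[1,\infty)$, and
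\[
V_\infty=\min_{\delta\ge\delta_-}\big(C(\delta)+\gamma\delta\big).
\]

\subsection{The fully subsidised system}

Let $\bar P\in\cR$ be the law with $U_t=bt$, and write $\bar L^\eps=L(\bar P,\eps)$, so that $\bar L=\bar L^0$. For $\eps>0$ we use the barriers
\[
f^\eps=\alpha\bar L^{\eps}-\eps\ \le\ \alpha\bar L\ \le\ g^\eps=\alpha\bar L^{-\eps}+\eps .
\]

\begin{lemma}\label{lem:sat}
The following hold for every initial law $\nu$.
\begin{itemize}
\item[(a)] $\bar L^{-\eps}_{t-}\ge\bar L_t$ for all $\eps,t>0$.
\item[(b)] Suppose that $\bar L_0<1$. Then $\bar L_t<1$ for all $t$. Moreover, for $0<t_1<t_2$ there is $M<\infty$ such that, for every sufficiently small $\eps>0$, some $s\in[t_1,t_2]$ satisfies $g^\eps_s-f^\eps_s\le M\eps$.
\item[(c)] $\bar L^{-\eps}_t\downarrow\bar L_t$ as $\eps\downarrow0$, for all $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof} See Section \ref{app:sat}.\end{proof}

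\subsection{Controls with a safety margin}

Put $\bar Z_t=\xi+B_t+bt$. Let $\bar\tau$ and $\bar\tau^\eps\le\bar\tau$ be the first times at which $\bar Z$ is at or below $\alpha\bar L$ and $g^\eps$, respectively. Let $P^\circ\in\cR$ be the control $U_t=b(t\wedge\bar\tau)$ and let $\bar c=c(P^\circ)$. Subsidies after default have no effect, so Lemma \ref{lem:comp}(a) gives
\begin{equation}\label{eq:circ}
L(P^\circ,-\eps)=\bar L^{-\eps},\qquad\eps\ge0.
\end{equation}
The next result is the main step in removing the perturbation. It shows that unused capacity can always be turned into protection against a loss of initial capital.

\begin{theorem}\label{thm:margin}
Every $P\in\cR$ satisfies one of the following.
\begin{itemize}
\item[(A)] $L_{T-}(P,0)=\delta_-$ and $c(P)\ge\bar c$.
\item[(B)] For each $\theta>0$ there are $P'\in\cR$ and $\eps>0$ such that $c(P')\le c(P)+\theta$ and $L_{T-}(P',-\eps)<L_{T-}(P,0)$.
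\end{itemize}
\end{theorem}

\begin{proof}
We work under $P$. Write $\ell=L(P,0)\ge\bar L$ and $\tau=\tau_{\alpha\ell}\le\bar\tau$, and let
\[
t_0=T\wedge\inf\{t:\ell_t>\bar L_t\}.
\]

\underline{Step 1}: We show that $\beta=b$ almost everywhere on $[0,t_0\wedge\bar\tau]$. Let $s<t<t_0$. Then $\ell=\bar L$ on $[0,t]$, so the events $\{\tau\le s<\bar\tau\}$ and $\{\tau\le t<\bar\tau\}$ are null. On $\{\tau>s\}$ we have
\[
0\le bs-U_s<\bar Z_s-\alpha\bar L_s .
\]
Given $\mathcal F_s$, the minimum $m=\min_{[s,t]}(\bar Z-\alpha\bar L)$ is a continuous functional of the future Brownian increments. As $\bar L$ is right-continuous, this functional takes every value below $\bar Z_s-\alpha\bar L_s$. Wiener measure has full support, so on $\{\tau>s,\ U_s<bs\}$ the event $\{0<m<bs-U_s\}$ has positive conditional probability. Since $\bar Z-Z$ is nondecreasing, that event forces $\tau\le t<\bar\tau$. Hence $U_s=bs$ almost surely on $\{\bar\tau>s\}$, which proves the claim. If $t_0=T$, we obtain (A).

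\underline{Step 2}: Suppose that $t_0<T$. Choose $t_0\le s_1<t_1<T$ with $\ell_{s_1}>\bar L_{s_1}$ and $b(t_1-t_0)\le\theta$. Replace $\beta$ by $b$ on $[0,t_1\wedge\bar\tau]$ and leave it unchanged elsewhere. Call the new path $Z'\ge Z$ and the new law $P'\in\cR$. By Step 1, $c(P')\le c(P)+\theta$.

The event $\{\tau\le s_1<\bar\tau\}\in\mathcal F_{s_1}$ has positive probability, and $\bar Z_{s_1}>\alpha\bar L_{s_1}$ on it. By the support property again,
\[
G=\big\{\tau\le s_1,\ \bar\tau>t_1,\ \bar Z_{t_1}+B_s-B_{t_1}>\alpha\text{ for all }s\in[t_1,T]\big\}
\]
has positive probability. In particular $\ell_{t_1}>\bar L_{t_1}$. By Lemma \ref{lem:sat}(c), the probability of $E_\eps=\{\bar\tau^\eps\le t_1<\bar\tau\}$ tends to zero, and we can fix $\eps>0$ with
\[
g^\eps_{t_1}\le\alpha\ell_{t_1},\qquad P(E_\eps)\le\tfrac12P(G),\qquad\eps\le\tfrac\alpha2P(G).
\]

\underline{Step 3}: Let $h=g^\eps$ on $[0,t_1)$ and $h=\alpha\ell$ on $[t_1,\infty)$. This is a barrier. Let $\tau'$ be its hitting time by $Z'$. For $t<t_1$ we have $\{\tau'\le t\}=\{\bar\tau^\eps\le t\}$, so $\alpha P(\tau'\le t)+\eps=h_t$.

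Now let $t\in[t_1,T]$ and work outside $E_\eps$. If $\tau'<t_1$, then $\tau\le\bar\tau\le t_1$. If $t_1\le\tau'\le t$, then $\tau\le t$ because $Z\le Z'$. On $G$ we have $\tau\le t$ but $\tau'>T$. Consequently,
\[
P(\tau'\le t)\le\ell_t-P(G)+P(E_\eps)\le\ell_t-\tfrac12P(G),
\]
and again $\alpha P(\tau'\le t)+\eps\le h_t$. Lemma \ref{lem:comp}(a) yields $L_{T-}(P',-\eps)\le\ell_{T-}-\frac12P(G)$.
\end{proof}

\begin{corollary}\label{cor:margin}
We have $C=\bar c$ on $[\delta_-,\delta_+]$. For every $\delta>\delta_+$ and $\theta>0$ there are $P'\in\cR$ and $\eps>0$ with $c(P')\le C(\delta)+\theta$ and $L_{T-}(P',-\eps)<\delta$.
\end{corollary}

\begin{proof}
In case (B), Lemma \ref{lem:sat}(a) gives $L_{T-}(P,0)>\bar L^{-\eps}_{T-}\ge\delta_+$. Thus every control with loss at most $\delta_+$ costs at least $\bar c$, and $P^\circ$ attains this cost with loss $\delta_-$. For the second claim, apply the theorem to a minimiser for $C(\delta)$. Case (B) is the assertion. In case (A), take $P'=P^\circ$ and use \eqref{eq:circ} and Lemma \ref{lem:sat}(c).
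\end{proof}

\subsection{The controlled $N$-bank system}

A control for \eqref{eq:N} consists of a filtered probability space carrying an $N$-dimensional Brownian motion, initial values $\xi^i$ that are i.i.d.\ with law $\nu$ and known at time zero, and progressively measurable $\beta^i$ with values in $[0,b]$. On the complete network, a random relabelling of the banks makes any control exchangeable at no cost. There, $V_N$ is the value considered in \cite{CRR}.

Write $U^i=\int_0^\cdot\beta^i_s\,ds$, $Z^i=\xi^i+B^i+U^i$ and $\mu^N=N^{-1}\sum_i\delta_{(\xi^i,B^i,U^i)}$. The minimal solution of \eqref{eq:N} is the least fixed point of the monotone map which sends an increasing right-continuous family of sets $(D_t)$ to
\begin{equation}\label{eq:map}
\big\{i:\ Z^i_s+\eps_N\le\alpha A^N(i,D_s)\text{ for some }s\le t\big\},\qquad t\ge0.
\end{equation}
It is contained in every family that contains its own image. It is reached from the empty family in at most $N$ iterations, because the earliest default time that changes in a step never changes again. On the complete network, $L^N=L(\mu^N,\eps_N)$.

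The next lemma compares a general network with the complete one. It is deterministic, so it holds however the agent exploits the network. Set
\[
\eta_N=\max\{\rho(A^N)^{1/3},N^{-1/2}\}.
\]

\begin{lemma}\label{lem:net}
For all paths $Z^1,\dots,Z^N$ and all $t\ge0$,
\[
L_t(\mu^N,\eps_N+4\alpha\eta_N)-2\eta_N\ \le\ L^N_t\ \le\ L_t(\mu^N,\eps_N-7\alpha\eta_N)+3\eta_N .
\]
\end{lemma}

\begin{proof}
Write $A=A^N$ and $\eta=\eta_N$. We may assume that $\eta<1$. Let $m=\lfloor\eta N\rfloor+1\le2\eta N$. We first claim that for every increasing family $(S_t)$ there is a set $E_0$ with $|E_0|\le2\eta N$ such that
\begin{equation}\label{eq:chain}
\big|A(i,S_t)-|S_t|/N\big|\le2\eta\qquad\text{for all $t$ and all }i\notin E_0.
\end{equation}
Extend the family to a maximal chain of sets. Mark the nonempty members whose size is $N$ or a multiple of $m$. There are at most $2/\eta$ of them. For each marked set $S$, at most $N\rho(A)/\eta\le N\eta^2$ banks have $|A(i,S)-|S|/N|>\eta$. Let $E_0$ consist of all these banks. Then \eqref{eq:chain} follows from the monotonicity of $A(i,\cdot)$.

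For the lower bound, let $S_t$ be the default sets of \eqref{eq:N} and put $h=\alpha(L^N-2\eta)-\eps_N$. A bank $i\notin E_0$ with $Z^i_s\le h_s$ belongs to $S_s$. Hence $\mu^N(\tau_h\le t)\le L^N_t+2\eta$, and Lemma \ref{lem:comp}(a) applies with the shift $\eps_N+4\alpha\eta$.

For the upper bound, let $S_t$ be the default sets on the complete network with the shift $\eps_N-7\alpha\eta$. Starting from $E=E_0$, add one at a time any bank $i\notin E$ with $A(i,E)>5\eta$. Suppose that $m$ banks have been added. At that moment $|E|\le4\eta N$, so each added bank has $A(i,E)-|E|/N>\eta$. This gives $\rho(A)>\eta^2$, which is false. The procedure therefore stops with $|E|\le3\eta N$, and then
\[
A(i,S_t\cup E)\le|S_t|/N+7\eta\qquad\text{for all $t$ and all }i\notin E.
\]
Thus $(S_t\cup E)$ contains its image under \eqref{eq:map}, and hence contains the minimal solution.
\end{proof}

\begin{remark}\label{rem:graphs}
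By Cauchy--Schwarz, $\rho(A)$ is at most the operator norm of $(A_{ij}-1/N)$. This covers normalised adjacency matrices of $d$-regular graphs whose nontrivial eigenvalues are $o(d)$. Alternatively, let each bank draw $d$ debtors independently and uniformly, with exposure $1/d$ per draw. For fixed $S$, the variables $y_i=A(i,S)-|S|/N$ are independent, and Hoeffding's inequality gives $\E e^{dy_i^2}\le3$. A union bound over $S$ shows that $\rho(A)\le\sqrt{2/d}$ with probability at least $1-(6e^{-2})^N$. These networks are thus almost surely quasi-random whenever $d=d_N\to\infty$.
\end{remark}

From now on we assume that
\begin{equation}\label{eq:H}
\rho(A^N)\to0\qquad\text{and}\qquad\eps_N\to0 .
\end{equation}

\begin{lemma}\label{lem:bounds}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(a)] For any sequence of controls, every limit point $(K,\Lambda)$ in law of $(K^N,L^N_{T-})$ satisfies $K\ge C(\Lambda)$ almost surely.
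\item[(b)] Let the triples $(\xi^i,B^i,U^i)$ be i.i.d.\ with law $P\in\cR$. If $r>0$ and $\eps+\alpha r\le\eps_N-7\alpha\eta_N$, then
\[
\pp\big(L^N_{T-}\le L_{T-}(P,\eps)+r+3\eta_N\big)\ge1-2e^{-2Nr^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof} See Section \ref{app:bounds}.\end{proof}

Define $\gamma_*=\infty$ if $\delta_-=\delta_+$, and otherwise
\begin{equation}\label{eq:gamma}
\gamma_*=\max_{\delta_+\le\delta\le1}\frac{\bar c-C(\delta)}{\delta-\delta_-}\ \le\ \frac{bT}{\delta_+-\delta_-}.
\end{equation}
We can now state the main theorem. The case of the complete network with $\eps_N=N^{-\kappa}$ in part (i) is \cite[Theorem 2.8]{CRR}.

\begin{theorem}\label{thm:main}
Let $\nu$ be any probability measure on $[0,\infty)$ and assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] If $\gamma\le\gamma_*$, or if $\eps_N/\eta_N\to+\infty$, then $V_N\to V_\infty$. In particular, if $\bar L$ is continuous at $T$, the unperturbed values converge for every $\gamma$.
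\item[(ii)] Let $\gamma>\gamma_*$ and let the network be complete. Then $V_N\to V_\infty$ if and only if $\sqrt N\eps_N\to+\infty$. If $\sup_N\sqrt N\eps_N<\infty$, then $\liminf_NV_N>V_\infty$.
\item[(iii)] For every $p\in(0,1)$ and $\delta\notin[\delta_-,\delta_+]$, we have $C_N(\delta,p)\to C(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Step 1}: Lower bounds. Lemma \ref{lem:bounds}(a), applied to nearly optimal controls, gives $\liminf V_N\ge V_\infty$. Next, suppose that $\pp(K^N\le k,\ L^N_{T-}\le\delta)\ge1-p$ along a subsequence. A limit point then satisfies $K\le k$ and $\Lambda\le\delta$ with positive probability, so $k\ge C(\delta)$. Hence $\liminf C_N(\delta,p)\ge C(\delta)$ for every $\delta$. This proves (iii) for $\delta<\delta_-$.

\underline{Step 2}: Upper bounds. Fix $\delta>\delta_+$ and $\theta>0$, and give the banks i.i.d.\ copies of the control $P'$ from Corollary \ref{cor:margin}. Apply Lemma \ref{lem:bounds}(b) with the shift $-\eps$ and a small fixed $r$. Together with the law of large numbers, it gives
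\begin{equation}\label{eq:rec}
\pp\big(K^N\le C(\delta)+2\theta,\ L^N_{T-}\le\delta\big)\to1 .
\end{equation}
This completes (iii). Since $C$ is nonincreasing, it also shows that
\[
\limsup_NV_N\le V^+:=\min_{\delta\ge\delta_+}\big(C(\delta)+\gamma\delta\big).
\]
By Corollary \ref{cor:margin}, $V_\infty=\min\{V^+,\bar c+\gamma\delta_-\}$. Hence $V^+=V_\infty$ if and only if $\gamma\le\gamma_*$, which proves the first case of (i). If $\eps_N/\eta_N\to+\infty$, use instead i.i.d.\ copies of a minimiser for $V_\infty$, and Lemma \ref{lem:bounds}(b) with $\eps=0$ and $r=\eps_N/(2\alpha)$. This proves the rest of (i) and the sufficiency in (ii).

\underline{Step 3}: A barrier for the converse. Let $\gamma>\gamma_*$ and let the network be complete. Then $\delta_-<\delta_+$, so $\bar L_0<1$ and, by Lemma \ref{lem:sat}(b), $\delta_+<1$. We work along any subsequence on which $\sqrt N\eps_N\le a-1$ for a constant $a\ge1$.

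Put $\eps=a/\sqrt N$, $f=f^\eps$ and $g=g^\eps$. For large $N$, Lemma \ref{lem:sat}(b) provides $s\in[T/3,2T/3]$, depending on $N$, with $g_s-f_s\le M\eps$. Let $h=f$ on $[0,s)$ and $h=g$ on $[s,\infty)$. We claim that
\begin{equation}\label{eq:splice}
\alpha\bar P(Y_h<x)\ge x+\eps-M\eps\one_{\{x>f_s\}},\qquad x\le h_T.
\end{equation}
Indeed, $Y_h=Y_f\le f_s$ on $\{\tau_f\le s\}$, and $Y_h=Y_g$ on $\{\tau_g>s\}$. For $x\le f_s$, the claim follows from \eqref{eq:Y} and Lemma \ref{lem:comp}(b). For $x>f_s$,
\[
\{Y_g<x\}\subset\{Y_h<x\}\cup\{\tau_g\le s<\tau_f\}.
\]
Here $\alpha\bar P(Y_g<x)\ge x-\eps$ by Lemma \ref{lem:comp}(b), while $\alpha\bar P(\tau_g\le s<\tau_f)=g_s-f_s-2\eps$. This proves \eqref{eq:splice}.

\underline{Step 4}: A fluctuation of order $N^{-1/2}$ makes up the deficit in \eqref{eq:splice}. For $f_s<x\le h_T$, the number $\bar P(Y_h<x)$ lies between $\bar P(\tau_f\le s)$ and $\bar L^{-\eps}_T$. For large $N$, by Lemma \ref{lem:sat}(c), it therefore lies in $[u_1,u_2]$, where
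\[
u_1=\bar P\Big(\min_{[0,T/3]}Z\le-1\Big)>0,\qquad u_2=\frac{1+\delta_+}2<1 .
\]
Let $\bar\mu^N$ be the empirical measure obtained by replacing every $\beta^i$ by $b$. Whatever the control, it is the empirical measure of $N$ independent samples from $\bar P$. Consider the event
\[
H_N=\big\{\alpha\sqrt N(\bar\mu^N-\bar P)(Y_h<x)>-1+Ma\one_{\{x>f_s\}}\text{ for all }x\le h_T\big\}.
\]
By the quantile transformation, $\pp(H_N)$ is at least the probability that $\alpha$ times the uniform empirical process, in its left-continuous version, stays above $-1+Ma\one_{[u_1,u_2]}$ on $[0,1]$. The Brownian bridge has full support among continuous paths vanishing at $0$ and $1$. Donsker's theorem therefore gives a constant $p_0>0$ with $\pp(H_N)\ge p_0$ for large $N$.

On $H_N$, \eqref{eq:splice} gives $\alpha\bar\mu^N(Y_h<x)>x+\eps_N$ for all $x\le h_T$. By monotonicity, Lemma \ref{lem:comp}(c) and Lemma \ref{lem:sat}(a), every control satisfies
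\[
L^N_{T-}\ge L_{T-}(\bar\mu^N,\eps_N)\ge\frac{g_{T-}+\eps_N}\alpha\ge\delta_++\frac{\eps_N}\alpha\qquad\text{on }H_N.
\]
Every limit point $(K,\Lambda)$ along our subsequence thus has $\pp(\Lambda\ge\delta_+)\ge p_0$. By Lemma \ref{lem:bounds}(a), $K+\gamma\Lambda\ge V_\infty$ almost surely, and $K+\gamma\Lambda\ge V^+$ on $\{\Lambda\ge\delta_+\}$. Along the subsequence,
\[
\liminf V_N\ge V_\infty+p_0(V^+-V_\infty)>V_\infty ,
\]
which completes (ii).
\end{proof}

\begin{remark}
The nearly optimal controls in \eqref{eq:rec} treat the banks independently and do not depend on $A^N$. When $\gamma\le\gamma_*$, the agent therefore loses nothing in the limit by not knowing who has lent to whom.
\end{remark}

\section{Duality gaps and common noise}

\subsection{An example and the duality gap}

We first check that the exceptional case occurs. The argument is an exponential version of the blow-up criterion in \cite[Theorem 1.1]{HLS}; compare also \cite{BH1}.

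\begin{lemma}\label{lem:jump}
If $\nu([0,x])=o(x)$ as $x\downarrow0$ and $2\alpha b\int e^{-2bx}\nu(dx)\ge1$, then $\bar L$ jumps at some time $T_*>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Y} and Lemma \ref{lem:comp}(b), $\alpha\nu([0,x))\ge x$ for $0<x\le\alpha\bar L_0$. Hence $\bar L_0=0$. If $\bar L$ were continuous, then $\bar Z_{\bar\tau}=\alpha\bar L_{\bar\tau}$ on $\{\bar\tau<\infty\}$. The martingale $\exp(-2b\bar Z_{t\wedge\bar\tau})$ is bounded and tends to zero on $\{\bar\tau=\infty\}$. This would give
\[
\int e^{-2bx}\nu(dx)=\int_0^\infty e^{-2\alpha b\bar L_t}\,d\bar L_t<\frac1{2\alpha b}.\qedhere
\]
\end{proof}

The simulations in \cite{CRR} use $b=10$ and the gamma law with shape $2$ and scale $1/3$. For $\alpha=3$ we get $2\alpha b\int e^{-2bx}\nu(dx)=540/529>1$. With $T=T_*$ and large $\gamma$, Theorem \ref{thm:main}(ii) shows that the unperturbed values stay bounded away from $V_\infty$ for large $N$.

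A jump of $\bar L$ also affects earlier horizons. We display the dependence on $T$ and $\gamma$, and write
\[
C^{**}_T(\delta)=\sup_{\gamma\ge0}\big(V_\infty(T,\gamma)-\gamma\delta\big)
\]
for the dual value. It is convex in $\delta$ and bounded above by $C_T(\delta)$.

\begin{theorem}\label{thm:gap}
Suppose that $\bar L_{T_*-}<\delta\le\bar L_{T_*}$ for some $T_*>0$. Then there is $T_0<T_*$ such that
\[
C_T^{**}(\delta)<C_T(\delta)<\infty\qquad\text{for all }T\in(T_0,T_*].
\]
Under \eqref{eq:H}, for $T\in(T_0,T_*)$, the values $C_N(\delta,p)$ converge to the larger number $C_T(\delta)$.
\end{theorem}

\begin{proof}
Let $\delta_-$ and $\bar c$ refer to the horizon $T_*$. We have $\bar c>0$ because $\bar L_0<1$. For $T\le T_*$, the control $P^\circ$ shows that $C_T(\delta_-)\le\bar c$. Since $C_T(1)=0$, convexity gives
\[
C^{**}_T(\delta)\le\frac{1-\delta}{1-\delta_-}\,\bar c<\bar c .
\]
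Now let $T_n\to T_*$ with $T_n\le T_*$, and let $P_n$ attain $C_{T_n}(\delta)$. By Lemma \ref{lem:lsc}, every limit point $P$ has $L_{T_*-}(P,0)\le\delta$. By Corollary \ref{cor:margin}, its cost up to $T_*$ is at least $\bar c$. Hence $C_{T_n}(\delta)\to\bar c$, which proves the first claim. For $T<T_*$ we have $\delta>\bar L_T$, so Theorem \ref{thm:main}(iii) applies.
\end{proof}

\begin{remark}
Large degrees cannot replace quasi-randomness in Theorem \ref{thm:main}(iii). In the setting above, choose $\delta'\in(\delta_-,\delta)$ and $\lambda<1$ with $\lambda\delta'+1-\lambda<\delta$. Split the banks into two disconnected complete networks in proportions $\lambda$ and $1-\lambda$. Enforce the limit $\delta'$ in the first and abandon the second. For $T<T_*$ close to $T_*$, this gives $\limsup C_N(\delta,p)\le\lambda\bar c<C_T(\delta)$.
\end{remark}

\subsection{Common noise}

We now add $\sigma_0W_t$ to each equation in \eqref{eq:N}, where $\sigma_0>0$ and $(W,B^1,\dots,B^N)$ is a Brownian motion in the agent's filtration. Denote the penalised value by $V^0_N$. For $w\in C_0$, let $L(P,\eps;w)$ be the minimal loss defined with $Z+w$ in place of $Z$.

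We use a weak formulation in the manner of \cite{DPT,HJ}. For $P\in\mathcal P(\Omega)$, let $P_t$ be its image under stopping the paths at $t$. A \emph{control rule} is a pair $(W,\mu)$, consisting of a Brownian motion and a random element of $\cR$, such that $W_{t+\cdot}-W_t$ is independent of $(W_{\cdot\wedge t},\mu_t)$ for every $t$. Here $\mu$ represents the law of a bank given the common information. Set
\[
V^0_\infty=\inf_{(W,\mu)}\E\big[c(\mu)+\gamma L_{T-}(\mu,0;\sigma_0W)\big].
\]

\begin{theorem}\label{thm:common}
Assume \eqref{eq:H}, and let $\nu$ have a bounded density which is at most $q<1/\alpha$ near zero. Then $V^0_N\to V^0_\infty$ for all $T,\gamma,\sigma_0>0$.
\end{theorem}

\begin{proof} See Section \ref{app:common}.\end{proof}

The exception disappears because a small drift can be added to $W$ with little change in its law, uniformly in $N$. This supplies a safety margin even when the subsidy is at its cap.

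\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:lsc}}\label{app:lsc}

Put $\ell^n=L(P_n,\eps_n)$. Pass to a subsequence which realises the lower limit and along which, by Helly's theorem, $\ell^n\to\ell$ at the continuity points of a barrier $\ell$. Let $h=\alpha\ell-\eps$. Let $O_u$ be the event that $Z_s<h_s$ at some continuity point $s\in(0,u)$ of $\ell$. If $\omega_n\to\omega\in O_u$, then $\tau_{\alpha\ell^n-\eps_n}(\omega_n)<u$ for large $n$. Skorokhod's representation and Fatou's lemma give
\[
P(O_u)\le\liminf_n\ell^n_u\le\ell_u .
\]
Under $P$ the drift of $Z$ is bounded. By the law of the iterated logarithm, $Z$ takes values below $Z_{\tau_h}$ immediately after $\tau_h$. Hence
\begin{equation}\label{eq:cross}
\{\tau_h<u\}\subset O_u\qquad P\text{-almost surely}.
\end{equation}
Letting $u\downarrow s$, we find $P(\tau_h\le s)\le\ell_s$ for all $s$. Lemma \ref{lem:comp}(a) gives $L(P,\eps)\le\ell$. Finally, $\liminf\ell^n_{t_n-}\ge\ell_{t-}$ by monotonicity. \qed

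\subsection{Proof of Lemma \ref{lem:sat}}\label{app:sat}

We work under $P=\bar P$ and write $f=f^\eps$ and $g=g^\eps$.

\medskip\noindent\emph{Part (a).} Fix $0<\theta\le\eps/(2\alpha)$. Choose $R$ with $\nu((R,\infty))\le\theta$, and $\lambda>1$ with $(1-1/\lambda)R\le\eps/2$. The process $Z'_t=\xi+\lambda B_{t/\lambda^2}+bt$ has the law of $Z$. On $\{\xi\le R\}$ it satisfies $Z'_{\lambda^2s}/\lambda\ge Z_s-\eps/2$. For the nonnegative barrier $h_t=\lambda(g_{t/\lambda^2}-\eps/2)$ we obtain
\[
P(\tau_h\le t)\le\bar L^{-\eps}_{t/\lambda^2}+\theta\le h_t/\alpha .
\]
Lemma \ref{lem:comp}(a) gives $\bar L_t\le\bar L^{-\eps}_{t/\lambda^2}+\theta\le\bar L^{-\eps}_{t-}+\theta$. Now let $\theta\downarrow0$.

\medskip\noindent\emph{Part (b).} If $\bar L_0<1$, then $P(\xi>\alpha\bar L_0)>0$. The barrier $\alpha\bar L$ is right-continuous and bounded, so $Z$ stays above it on $[0,t]$ with positive probability. Thus $\bar L_t<1$.

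Let $\eps\le1$, so that $-1\le f\le\alpha$ and $g\le\alpha+1$. Put $\sigma=\tau_g\le\tau=\tau_f$. We will bound the probability of
\[
\mathcal A_t=\{\sigma\le t<\tau,\ Z_t\ge\alpha+2\}
\]
from above by a multiple of $\eps$, and from below by a multiple of the gap between the barriers. Define $\psi(x)=e^{-2bx}$ and
\[
F(u,x)=\alpha P(Z_{u\wedge\tau}\le x)-\eps-x,\qquad G(u,x)=\alpha P(Z_{u\wedge\sigma}\le x)+\eps-x .
\]
Fix $t>0$. For $x\le g_t$ let $s(x)=\inf\{u\ge0:g_u\ge x\}\le t$ and $r(x)=\inf\{u\ge0:f_u\ge x\}$.

\underline{Step 1}: For $x\le g_t$ and $s=s(x)$,
\begin{equation}\label{eq:entry}
F(s,x)^+\le G(s,x)\le G(t,x).
\end{equation}
Indeed, $G(s,x)\ge0$ by \eqref{eq:Y} and Lemma \ref{lem:comp}(b), because $x\le g_s$. If $\sigma<s$, then $Z_\sigma<x$. Otherwise $Z_{s\wedge\sigma}=Z_{s\wedge\tau}$. This shows that $F(s,x)\le G(s,x)$. Finally, $Z_{s\wedge\sigma}\le x$ implies $\sigma\le s$, which gives the second inequality.

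\underline{Step 2}: We prove, by the convexity argument behind Kato's inequality, that
\begin{equation}\label{eq:kato}
\int_{-1}^{g_t}\psi(x)F(t,x)^+\,dx\le\int_{-1}^{g_t}\psi(x)F(s(x),x)^+\,dx .
\end{equation}
Let $\Phi(v,y)=P(B_v+bv>y)$. On the open set $\{u>0,\ x>f_u\}$, the strong Markov property gives
\[
P(Z_{u\wedge\tau}>x)=E[\Phi(u,x-\xi)]-E\big[\one_{\{\tau<u\}}\Phi(u-\tau,x-Z_\tau)\big].
\]
In the last term $x-Z_\tau\ge x-f_u$. Extended by zero to $v\le0$, the function $\Phi$ is smooth for $y>0$, with bounded derivatives when $v$ is bounded and $y$ is bounded away from zero. It solves $\partial_v\Phi=\frac12\partial_{yy}\Phi-b\partial_y\Phi$. Hence $F$ is smooth on the open set, and there
\begin{equation}\label{eq:pde}
\psi\,\partial_uF=\tfrac12\partial_x(\psi\,\partial_xF)-b\psi .
\end{equation}
Moreover, $\partial_uF$ is bounded on $\{u_0\le u\le t,\ x\ge f_u+y_0\}$ for all $u_0,y_0>0$.

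We have $F(u,f_u)=0$, and the density of $Z_u$ is at most $(2\pi u)^{-1/2}$. Also, $Z_{u\wedge\tau}\le g_u$ implies $\sigma\le u$. Therefore
\begin{equation}\label{eq:bdry}
F(u,x)\le\frac{\alpha(x-f_u)}{\sqrt{2\pi u}}\quad\text{for }x\ge f_u,\qquad F(u,g_u)\le-2\eps .
\end{equation}
Fix $u_0\in(0,t)$. Let $\phi$ be smooth, convex and nondecreasing, with $\phi=0$ on a neighbourhood of $(-\infty,0]$. By \eqref{eq:bdry}, there is $y_0>0$ such that, for $u\in[u_0,t]$, the function $\phi'(F(u,\cdot))$ vanishes on $[f_u,f_u+y_0]$ and at $g_u$. Integration by parts in \eqref{eq:pde} gives
\[
\int_{f_u}^{g_u}\psi\,\phi'(F)\,\partial_uF\,dx\le-\frac12\int_{f_u}^{g_u}\psi\,\phi''(F)(\partial_xF)^2\,dx\le0 .
\]
The integrand on the left is bounded, uniformly in $u\in[u_0,t]$. We may thus integrate in $u$ and exchange the integrals. For fixed $x$, the variable $u$ then runs over the possibly empty interval from $s(x)\vee u_0$ to $r(x)\wedge t$.

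Exclude the countably many $x$ that are atoms of $\xi$ or $Y_f$. For the remaining $x$, we have $P(Z_{u\wedge\tau}=x)=0$ for all $u$, so $F(\cdot,x)$ is continuous on $[0,\infty)$. It is constant on $[r(x),\infty)$, because there $\{Z_{u\wedge\tau}<x\}=\{Y_f<x\}$ by \eqref{eq:Y}. We conclude that
\[
\int_{-1}^{g_t}\psi(x)\big[\phi(F(t,x))-\phi(F(s(x)\vee u_0,x))\big]\,dx\le0 .
\]
Let $u_0\downarrow0$, and then let $\phi$ tend uniformly to the positive part. This proves \eqref{eq:kato}.

\underline{Step 3}: Put $\Delta(x)=P(Z_{t\wedge\tau}\le x)-P(Z_{t\wedge\sigma}\le x)$. By \eqref{eq:entry} and \eqref{eq:kato},
\[
\alpha\int_{-1}^{g_t}\psi\Delta\,dx\le2\eps\int_{-1}^\infty\psi\,dx .
\]
The process $\psi(Z)$ is a martingale and $Z\ge-1$ up to $\tau$. Optional stopping gives
\[
\int_{-1}^\infty\psi\Delta\,dx=\frac1{2b}E\big[\psi(Z_{t\wedge\tau})-\psi(Z_{t\wedge\sigma})\big]=0 .
\]
For $x\ge g_t$ we have $\Delta(x)=-P(\sigma\le t<\tau,\ Z_t>x)$. Since $g_t\le\alpha+1$,
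\[
\alpha P(\mathcal A_t)\int_{\alpha+1}^{\alpha+2}\psi\,dx\le-\alpha\int_{g_t}^\infty\psi\Delta\,dx\le2\eps\int_{-1}^\infty\psi\,dx .
\]
Thus $P(\mathcal A_t)\le M_0\eps$, where $M_0$ depends only on $\alpha$ and $b$.

\underline{Step 4}: Let $d=1\wedge\inf_{[t_1,t_2]}(g-f)$, and define
\begin{gather*}
I=\max_{t_1\le s\le t_2}(f_s+Z_{t_1}-Z_s),\\
H=\Big\{\max_{t_1\le s\le t_2}(Z_{t_1}-Z_s)\in[\alpha+3,\alpha+4],\ Z_{t_2}\ge Z_{t_1}\Big\}.
\end{gather*}
The first maximum is attained because $f$ is upper semicontinuous. The pair $(I,\one_H)$ is independent of $\mathcal F_{t_1}$, and $P(H)>0$ does not depend on $\eps$. On $H$ we have $\alpha+2\le I\le2\alpha+4$. If $I<Z_{t_1}\le I+d$, then $Z$ stays above $f$ on $[t_1,t_2]$ and is at or below $g$ at the maximiser. Hence
\[
H\cap\{\tau>t_1,\ I<Z_{t_1}\le I+d\}\subset\mathcal A_{t_2}.
\]
With positive probability, $\bar\tau>t_1/2$ and $Z_{t_1/2}\in[\alpha+1,\alpha+2]$. The transition density of $Z$ killed at the level $\alpha$ is positive and continuous above that level. Since $\tau\ge\bar\tau$, there is therefore $m>0$, independent of $\eps$, with
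\[
P(\tau>t_1,\ Z_{t_1}\in dx)\ge m\,dx\qquad\text{on }[\alpha+2,2\alpha+5].
\]
It follows that $mP(H)d\le P(\mathcal A_{t_2})\le M_0\eps$. For small $\eps$ this proves (b), with $M=2M_0/(mP(H))$.

\medskip\noindent\emph{Part (c).} This is trivial if $\bar L_0=1$. Otherwise take $t<t_1<t_2$ and $s$ as in (b). Then
\[
\bar L_t\le\bar L^{-\eps}_t\le\bar L^{-\eps}_s\le\bar L^{\eps}_s+M\eps/\alpha\le\bar L_{t_2}+M\eps/\alpha .
\]
Let $\eps\downarrow0$ and then $t_2\downarrow t$. \qed

\subsection{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

(a) The mean measure of $\mu^N$ lies in the compact set $\cR$, so the laws of the $\mu^N$ are tight. Fix $s<t$. Let $\varphi$ be a bounded continuous $\mathcal F_s$-measurable function on $\Omega$, and let $\chi\in C_b(\R)$ have mean zero under $\mathcal N(0,t-s)$. Given the agent's information at time $s$, the $N$ summands in
\[
\int\varphi\,\chi(B_t-B_s)\,d\mu^N
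\]
are independent and centred. The second moment of this integral is therefore $O(1/N)$. Countably many such conditions, together with $\xi\sim\nu$, characterise $\cR$. Hence every limit point $\mu$ of $\mu^N$ lies in $\cR$ almost surely.

By Skorokhod's representation, we may assume that $(\mu^N,K^N,L^N_{T-})\to(\mu,K,\Lambda)$ almost surely along a subsequence. Then $K=\lim c(\mu^N)=c(\mu)$. Lemmas \ref{lem:net} and \ref{lem:lsc} give $\Lambda\ge L_{T-}(\mu,0)$. Thus $K\ge C(\Lambda)$.

(b) Let $h=\alpha L(P,\eps)-\eps$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, with probability at least $1-2e^{-2Nr^2}$ we have $\mu^N(\tau_h\le t)\le L_t(P,\eps)+r$ for all $t$. On this event Lemma \ref{lem:comp}(a) gives $L(\mu^N,\eps+\alpha r)\le L(P,\eps)+r$. Now apply the upper bound in Lemma \ref{lem:net}. \qed

\subsection{Proof of Theorem \ref{thm:common}}\label{app:common}

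Lemmas \ref{lem:comp}, \ref{lem:net} and \ref{lem:bounds}(b) remain valid, with the same proofs, when a fixed $w\in C_0$ is added to all paths. Lemma \ref{lem:lsc} holds jointly in $w_n\to w$; only \eqref{eq:cross} needs a new argument. By Girsanov's theorem, the law of $Z$ on $[0,s]$ is equivalent to that of $\xi+B$. As $\xi$ has a density, $\min_{[0,s]}(Z+w-h)$ has no atom at zero. It is thus almost surely negative on $\{\tau_h\le s\}$, which gives \eqref{eq:cross}.

\underline{Step 1}: Lower bound. For any controls, $W_{t+\cdot}-W_t$ is independent of $(W_{\cdot\wedge t},\mu^N_t)$. This passes to weak limits. By the argument in Section \ref{app:bounds}, every limit point of $(W,\mu^N)$ is therefore a control rule. Lemmas \ref{lem:net} and \ref{lem:lsc} and Fatou's lemma give $\liminf V^0_N\ge V^0_\infty$.

\underline{Step 2}: A pathwise safety margin. Fix $P\in\cR$, $w\in C_0$ and $\theta\in(0,T)$. Let $P'$ and $Z'\ge Z$ result from replacing $\beta$ by $b$ on $[0,\theta]$. Put $w'_t=w_t+\sigma_0\theta(t\wedge T)$, $\ell=L(P,0;w)$ and $\ell^\eps=L(P',-\eps;w')$, so that $\ell^0\le\ell$. We claim that
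\begin{equation}\label{eq:cn}
\lim_{\eps\downarrow0}\ell^\eps_{T-}\le\ell_{T-}.
\end{equation}
For small times we use the contraction argument of \cite{LS}. Let the density be bounded by $\bar q$, and by $q$ on $[0,2x_0]$. Since $\alpha\nu([0,x_0])<x_0$, Lemma \ref{lem:comp}(a) with the constant barrier $x_0$ shows that $\alpha\ell^\eps+\eps\le x_0$ on $[0,t_1]$, for all small $t_1\in(0,\theta)$ and $\eps\ge0$. With $R_s=B_s+bs+w'_s$, we have
\[
\ell^\eps_t=P\Big(\xi\le\max_{s\le t}(\alpha\ell^\eps_s+\eps-R_s)\Big),\qquad t\le t_1.
\]
Conditioning on $B$ shows that $d_\eps=\sup_{[0,t_1]}(\ell^\eps-\ell^0)$ satisfies
\[
d_\eps\le(\alpha d_\eps+\eps)\Big(q+\bar q\,P\Big(\min_{[0,t_1]}R<-x_0\Big)\Big).
\]
Fix $t_1$ so small that the last factor is below $1/\alpha$. Then $d_\eps\to0$.

Take $\eps$ with $\alpha d_\eps+\eps\le\sigma_0\theta t_1$. Define a barrier by $h=\alpha\ell^\eps+\eps$ on $[0,t_1)$ and $h=\alpha\ell+\sigma_0\theta t_1$ from $t_1$ on. If $Z'+w'$ hits $h$ during $[t_1,t]$, then $Z+w$ hits $\alpha\ell$ by time $t$. If it hits $h$ before $t_1$, then outside an event of probability at most $d_\eps$ it hits $\alpha\ell^0$ by time $t_1$, and the same conclusion follows. For $t\ge t_1$, the probability that $Z'+w'$ has hit $h$ by time $t$ is thus at most $\ell_t+d_\eps$. Lemma \ref{lem:comp}(a) gives $\ell^\eps_{T-}\le\ell_{T-}+d_\eps$, which proves \eqref{eq:cn}.

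\underline{Step 3}: Upper bound. Given a control rule $(W,\mu)$, sample the triples $(\xi^i,B^i,U^i)$ conditionally independently from $\mu$. Given $(W,\mu)$, the increments of the $B^i$ after $t$ are independent Brownian motions, independent of the stopped triples. The stopped triples have conditional law $\mu_t^{\otimes N}$. By the definition of a control rule, $(W,B^1,\dots,B^N)$ is therefore a Brownian motion in the joint filtration of $W$ and the triples. The $\xi^i$ are i.i.d.\ with law $\nu$.

Replace each $\beta^i$ by $b$ on $[0,\theta]$, and drive the system by $W'_t=W_t+\theta(t\wedge T)$. This is an admissible $N$-bank control under the measure with density $\mathcal E_\theta=\exp(-\theta W_T-\theta^2T/2)$. Hence
\[
V^0_N\le\E\big[K^N+\gamma L^N_{T-}\big]+(bT+\gamma)\,\E|\mathcal E_\theta-1| .
\]
Apply Lemma \ref{lem:bounds}(b) conditionally on $(W,\mu)$, with the shift $-\eps$. Let $N\to\infty$, then $r\downarrow0$, and then $\eps\downarrow0$. By \eqref{eq:cn} and dominated convergence,
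\[
\limsup_NV^0_N\le\E\big[c(\mu)+\gamma L_{T-}(\mu,0;\sigma_0W)\big]+b\theta+(bT+\gamma)\,\E|\mathcal E_\theta-1| .
\]
Finally, let $\theta\downarrow0$ and take the infimum over control rules. \qed

\end{document}
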